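# On the Capacity of Broadcast Packet Erasure Relay Networks With Local Feedback and a Lossless First Hop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel broadcast packet erasure subchannels whose inputs know all messages but see only part of the feedback. Packets may be large, and the destinations know the erasure patterns. For two destinations we find the capacity region for any number of independent subchannels and any transitive pattern of feedback sharing, including no sharing. For $K$ destinations and symmetric subchannels with independent or completely correlated erasures, we show that without sharing the sum capacity is the sum of the individual sum capacities. Both results extend to relay networks in which the source reaches a layer of relays over lossless links. Over symmetric networks of this kind with no links between relays, the outer bound of Geng et al. exceeds the sum capacity by a worst-case factor of $(1+o(1))\ln K/\ln\ln K$.

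## I. Introduction

In a broadcast packet erasure relay network [2], every node transmits one packet per slot, and each outgoing link either delivers or erases it. Acknowledgments tell the node which of its neighbors heard the packet. A node can use them to find packets that reached only the wrong destination, and to combine these into "xor" packets that serve several destinations at once.

This feedback is local. A relay learns what happened to its own packets, but not what happened on a parallel branch of the network. The outer bound of Geng et al. [1] lets all nodes on the source side of a cut cooperate, and so pools their feedback. We determine how much this assumption gives away when the relays already know all the messages.

### A. Existing Work

Time sharing is optimal for parallel erasure subchannels without feedback [3]. For one subchannel with feedback, the capacity region is known for two destinations [4], and for three destinations or symmetric erasures [5], [6]. Wang and Han [7] found the two-destination region for multiple inputs controlled by one encoder.

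Geng et al. [1] gave an outer bound for multiple inputs and $K$ destinations, and extended it to networks. They attained its sum rate in a two-destination example by moving xor packets from a subchannel with independent erasures to a completely correlated one. Chen et al. [8] found a related gain for MISO channels with delayed state information. These schemes require one input to know the feedback of another. Separate local coding with global routing needs no such knowledge, and is optimal within polylogarithmic factors for a class of erasure networks [9].

Restricted knowledge of the erasures has been studied in other models. Vahid and Calderbank [10] considered local delayed state information in interference channels. Vahid and Lin [11] gave bounds for a single transmitter whose erasure statistics change over time, so that xor packets can only move to later modes.

### B. Our Contribution

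We assume throughout that the destinations know the erasure patterns and that packets may be large.

1. For two destinations, Theorem 1 gives the capacity region for any number of independent subchannels and any transitive sharing of feedback. The main step is a converse that applies the chain rule in two unrelated orders.
2. For any $K$, Theorem 2 gives the sum capacity of symmetric subchannels with independent or completely correlated erasures under local feedback. Coding across subchannels does not increase it.
3. Theorem 3 transfers both results to the networks with a lossless first hop defined in Section II-B.
4. Theorem 4 shows that on symmetric networks of this class without links between relays, the sum-rate bound of [1] can be improved by a factor of $(1+o(1))\ln K/\ln\ln K$ in the worst case, and by no more.

### C. Organization

Section II defines the models. Section III treats multiple input channels, and Section IV treats relay networks. Section V compares the resulting capacities with the bounds of [1]. We conclude in Section VI.

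## II. System Model

### A. Multiple Input Packet Erasure Channels

Write $[K]=\{1,\dots,K\}$. Independent uniform messages $W_1,\dots,W_K$ are sent to destinations $t_1,\dots,t_K$ over $M$ packet erasure channels (PECs), called subchannels. In slot $\tau\in[n]$, input $m$ sends $X_m[\tau]\in GF(q)$. The destinations in a random set $S_m[\tau]\subseteq[K]$ receive it, and the others see an erasure. These *patterns* are independent over $m$ and $\tau$, independent of the messages, and identically distributed over $\tau$. Erasures within one subchannel may be correlated.

Feedback sharing is described by a reflexive and transitive relation $\preceq$ on $[M]$. The packet $X_m[\tau]$ is a function of all the messages and of
$$\{S_l[\tau'] : l\preceq m,\ \tau'<\tau\}.$$
Feedback is *local* if $l\preceq m$ only when $l=m$, and *global* if $l\preceq m$ always. A set $J\subseteq[M]$ is *upstream* if $m\in J$ and $l\preceq m$ imply $l\in J$. The complement of an upstream set is *downstream*.

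As in [2], the destinations know all erasure patterns when they decode. Rates are measured in packets per slot, and entropies are taken to base $q$. A rate tuple is achievable if some sequence of codes has rates tending to it and error probability tending to zero. As in [5], $q$ may grow along the sequence. Our converses also hold for each fixed $q$.

Let $p_m(A)=\Pr(S_m\cap A\neq\emptyset)$. The bound of [1, Theorem 1] states that for every achievable tuple and every permutation $\pi$ of $[K]$, there are $R_{mk}\ge0$ with
$$R_k=\sum_m R_{mk},\qquad \sum_{j=1}^K\frac{R_{m\pi(j)}}{p_m(\pi([j]))}\le1\quad\text{for all }m. \tag{1}$$

### B. Relay Networks With a Lossless First Hop

The networks we consider have a source $s$ with a lossless link to each of the relays $r_1,\dots,r_M$. Each relay reaches the destinations in one of two ways:

- *directly*, over links with arbitrary erasure probabilities; or
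- through its own *repeater*, a node that hears only this relay, with success probability $\gamma_m>0$, and has lossless links to all destinations.

There may also be any set of directed links between relays, each with erasure probability less than one. There are no other links.

As in [1], erasures are independent over links and slots, each node broadcasts one packet per slot, and each node gets feedback for its own outgoing links. A relay or repeater computes each packet from what it observed in earlier slots.

The *associated channel* has one subchannel for each relay. A repeater corresponds to a completely correlated subchannel with success probability $\gamma_m$. We put $l\preceq m$ if $l=m$ or there is a directed path from $r_l$ to $r_m$. The network is *symmetric* if each direct relay $r_m$ has the same erasure probability $\epsilon_m<1$ to every destination.

## III. Capacity of Multiple Input PECs With Partially Shared Feedback

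### A. Two Destinations

Let $K=2$. Put $p_{km}=\Pr(k\in S_m)$ for $k=1,2$, and $p_{0m}=\Pr(S_m\ne\emptyset)$. We may assume $p_{0m}>0$. For $\xi,\eta\in[0,1]^M$ define
$$u_{1m}=p_{1m}(1-\xi_m),\quad x_{2m}=p_{0m}\xi_m,\quad u_{2m}=p_{2m}(1-\eta_m),\quad x_{1m}=p_{0m}\eta_m .$$
Write $u_k(J)=\sum_{m\in J}u_{km}$ and $\bar u_k=u_k([M])$, and likewise $x_k(J)$ and $\bar x_k$.

**Theorem 1.** *A nonnegative pair $(R_1,R_2)$ is achievable if and only if there are $\xi,\eta\in[0,1]^M$ such that*
$$R_1\le \bar u_1,\qquad R_2\le \bar u_2, \tag{2}$$
*and, for every upstream set $J$,*
$$R_1+R_2\le \bar u_1+x_2(J)+u_2(J^c), \tag{3}$$
$$R_1+R_2\le \bar u_2+x_1(J)+u_1(J^c). \tag{4}$$

Under global feedback the only upstream sets are $\emptyset$ and $[M]$, and the capacity region in that case is known [7]. Under local feedback every set is upstream, and (3) and (4) become
$$R_1+R_2\le \bar u_1+\sum_m\min(x_{2m},u_{2m}),\qquad R_1+R_2\le \bar u_2+\sum_m\min(x_{1m},u_{1m}). \tag{5}$$

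The difficulty in the converse is that one pair $(\xi,\eta)$ must work for all sets $J$. We first treat two chains of sets, and then show that this suffices. The auxiliary variable below is modeled on those of [12], [13], which combine the past of one output with the future of the other. Here each output has its own order, and the orders need not be opposite.

**Lemma 1.** *Let $(R_1,R_2)$ be achievable, and let $\mathcal J_1,\mathcal J_2$ be two families of upstream sets, each totally ordered by inclusion. Then some $(\xi,\eta)$ satisfies (2), satisfies (3) for all $J\in\mathcal J_2$, and satisfies (4) for all $J\in\mathcal J_1$.*

*Proof.* Add $[M]$ to both chains, and fix a code of length $n$. Call $i=(m,\tau)$ a transmission. Denote its input, pattern and outputs by $X_i,S_i,Y_{1i},Y_{2i}$, and put $p_{ki}=p_{km}$. Let $Y_k$ be the whole output at $t_k$. All entropies and mutual informations in this proof are conditioned on all the patterns.

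For $k=1,2$, define a total order $<_k$ on the transmissions. Sort first by the smallest member of $\mathcal J_k$ containing $m$, then by $\tau$, and then by $m$. This order has two properties:

- For $J\in\mathcal J_k$, the set $J\times[n]$ is an initial segment.
- If $l\preceq m$ and $\tau'<\tau$, then $(l,\tau')<_k(m,\tau)$, because the members of $\mathcal J_k$ are upstream.

Define
$$Q_i=\big((Y_{1i'})_{i'<_1 i},\ (Y_{2i'})_{i'<_2 i}\big),\qquad \xi_i=H(X_i|W_1,Q_i),\qquad \eta_i=H(X_i|W_2,Q_i).$$
Both $\xi_i$ and $\eta_i$ lie in $[0,1]$. By the second property, $Y_{ki'}$ depends only on the messages and on the patterns up to $i'$ in the order $<_k$. Hence $(X_i,Q_i)$ is a function of the messages and of patterns other than $S_i$. Averaging over $S_i$ gives
$$\begin{aligned}
H(Y_{1i}|W_1,Q_i)&=p_{1i}\xi_i,\\
H(Y_{2i}|W_2,Q_i)&=p_{2i}\eta_i,\\
H(Y_{2i}|Y_{1i},W_1,Q_i)&=(p_{0i}-p_{1i})\xi_i.
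\end{aligned}\tag{6}$$
Also $H(Y_{ki})\le p_{ki}$. The chain rule in the order $<_1$ now yields
$$I(W_1;Y_1)\le\sum_i\big[p_{1i}-H(Y_{1i}|W_1,Q_i)\big]=\sum_i p_{1i}(1-\xi_i). \tag{7}$$

Next let $P$ be an initial segment of $<_2$, and put $Y_{2P}=(Y_{2i})_{i\in P}$. Independence of the messages gives $I(W_2;Y_{2P})\le H(Y_{2P}|W_1)$. Applying the chain rule in the order $<_2$ to the remaining outputs gives
$$I(W_2;Y_2)\le H(Y_{2P}|W_1)+\sum_{i\notin P}p_{2i}(1-\eta_i).$$
Adding $I(W_1;Y_1)=H(Y_1)-H(Y_1|W_1)$, we get
$$I(W_1;Y_1)+I(W_2;Y_2)\le\sum_i p_{1i}+\Delta+\sum_{i\notin P}p_{2i}(1-\eta_i), \tag{8}$$
where
$$\Delta=H(Y_{2P}|W_1)-H(Y_1|W_1)=H(Y_{2P}|Y_1,W_1)-H(Y_1|Y_{2P},W_1).$$

We bound the last two entropies in different orders. Expand the first in the order $<_2$. The conditioning in term $i\in P$ contains $Y_{1i}$ and $Q_i$, so (6) gives
$$H(Y_{2P}|Y_1,W_1)\le\sum_{i\in P}(p_{0i}-p_{1i})\xi_i .$$
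Expand the second in the order $<_1$, and discard the terms with $i\in P$. If $i\notin P$, all of $P$ precedes $i$ in $<_2$. The conditioning in term $i$ is therefore contained in $(W_1,Q_i)$, and
$$H(Y_1|Y_{2P},W_1)\ge\sum_{i\notin P}p_{1i}\xi_i .$$
Substituting in (8),
$$I(W_1;Y_1)+I(W_2;Y_2)\le\sum_i p_{1i}(1-\xi_i)+\sum_{i\in P}p_{0i}\xi_i+\sum_{i\notin P}p_{2i}(1-\eta_i). \tag{9}$$

Let $\xi_m,\eta_m$ be the averages of $\xi_{(m,\tau)},\eta_{(m,\tau)}$ over $\tau$, and take $P=J\times[n]$ with $J\in\mathcal J_2$. By Fano's inequality, (7) and (9) give $R_1\le\bar u_1$ and (3), up to terms that vanish along the sequence of codes. Exchanging the destinations leaves $Q_i$ unchanged. We therefore obtain $R_2\le\bar u_2$ and (4) for $J\in\mathcal J_1$ with the same $(\xi,\eta)$. A limit point of these vectors proves the lemma. ∎

*Proof of Theorem 1, converse.* Fix an achievable pair, and write (2)–(4) as finitely many affine inequalities $g_\alpha(\xi,\eta)\ge0$. Suppose that they have no common solution in $[0,1]^{2M}$. By the minimax theorem there are weights $\lambda_\alpha\ge0$ such that
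$$\sum_\alpha\lambda_\alpha g_\alpha(\xi,\eta)<0\quad\text{for all }(\xi,\eta)\in[0,1]^{2M}. \tag{10}$$

Let $g_J$ and $\lambda_J$ be the functions and weights belonging to (3). Put
$$\Lambda=\sum_J\lambda_J,\qquad \phi_m=\sum_{J\ni m}\lambda_J,\qquad J_v=\{m:\phi_m>v\}\quad(0\le v<\Lambda).$$
If $l\preceq m$, then $\phi_l\ge\phi_m$. So the sets $J_v$ form a chain of upstream sets. The function $g_J$ is affine in the indicator vector of $J$, and $\int_0^\Lambda\mathbf 1\{m\in J_v\}\,dv=\phi_m$. Hence
$$\sum_J\lambda_Jg_J=\int_0^\Lambda g_{J_v}\,dv.$$
Thus we may move the weights on (3) to a chain without changing the left side of (10). The same holds for (4). Lemma 1 then gives a point at which every term of (10) is nonnegative, a contradiction. ∎

The coding scheme combines three known ideas: retransmitting overheard packets [4], adding two packets before their first transmission [14], [15], and spreading a common message over parallel channels [16].

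*Proof of Theorem 1, achievability.* Suppose that (2)–(4) hold.

*Step 1: adjusting the parameters.* Consider a bipartite flow problem with supplies $x_{2m}$ and sink capacities $u_{2m'}$, in which $m$ may send to $m'$ when $m\preceq m'$. By max-flow min-cut and transitivity, its value is
$$f_2=\min_{J\text{ upstream}}\,[x_2(J)+u_2(J^c)].$$
Take a flow of value $\min(f_2,R_2)$, and a corresponding flow for destination 1. Decrease $\xi$ and $\eta$ until every $x_{km}$ equals the supply used by these flows. This can only increase the $u_{km}$. We now have
$$\bar x_k\le R_k,\qquad x_k(D)\le u_k(D)\quad\text{for every downstream set }D. \tag{11}$$
The original inequalities (2) and (3) imply $R_1+R_2\le\bar u_1+\min(f_2,R_2)=\bar u_1+\bar x_2$. The same holds with the destinations exchanged. Therefore $R_0:=R_1+R_2-\bar x_1-\bar x_2$ satisfies
$$R_0\ge0,\qquad R_0+\bar x_k\le\bar u_k\quad(k=1,2). \tag{12}$$

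*Step 2: encoding.* Fix $\delta\in(0,1)$. We use $B+1$ blocks of $n$ slots, and ignore rounding. Each of the first $B$ blocks carries $(1-\delta)nR_k$ new packets for $t_k$. Assign $(1-\delta)nx_{km}$ of them to input $m$. The unassigned packets of both destinations form a *pool* $L_0$ of size $(1-\delta)nR_0$.

Put $\sigma_m=\max(0,\xi_m+\eta_m-1)$. Input $m$ divides each block into four phases. In the first three, it repeats each packet until at least one destination receives it.

1. In $n(\eta_m-\sigma_m)$ slots, it sends $(1-\delta)np_{0m}(\eta_m-\sigma_m)$ of its packets for $t_1$.
2. In $n(\xi_m-\sigma_m)$ slots, it sends $(1-\delta)np_{0m}(\xi_m-\sigma_m)$ of its packets for $t_2$.
3. Its remaining packets form $(1-\delta)np_{0m}\sigma_m$ pairs $(a,b)$, with $a$ for $t_1$ and $b$ for $t_2$. In $n\sigma_m$ slots, it sends the sums $a+b$.
4. In the last $n(1-\xi_m-\eta_m+\sigma_m)$ slots, it sends independent uniformly random linear combinations of the entries of $L_0$ and of the lists $L_l$, $l\preceq m$, all from the previous block.

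The list $L_m$ contains each packet of phases 1 and 2 that reached only the wrong destination. It also contains one packet from each pair of phase 3, namely $b$ if $t_1$ received $a+b$, and $a$ otherwise. Input $m$ can compute every list that it uses, since it knows the messages and the relevant past patterns.

By the law of large numbers, phases 1–3 finish with probability tending to one. When they do, a destination that learns all the lists and the pool recovers all of its packets.

*Step 3: decoding.* Consider $t_1$; the argument for $t_2$ is symmetric. It already knows the entries that come from phase 2. With probability tending to one, the number of other entries of $L_m$ is $(1-\delta)nd_m+o(n)$, and $t_1$ receives $nc_m+o(n)$ combinations from input $m$, where
$$d_m=(p_{0m}-p_{1m})(\eta_m-\sigma_m)+p_{0m}\sigma_m,\qquad c_m=p_{1m}(1-\xi_m-\eta_m+\sigma_m).$$
Put $d_0=R_0$. If $d_m=0$, then $L_m$ has no unknown entries at all. A direct calculation gives
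$$c_m-d_m=u_{1m}-x_{1m}\qquad(m\in[M]). \tag{13}$$

Fix patterns with these counts. Decoding fails only if some nonzero vector, indexed by the unknown entries, is annihilated by every received combination. Let $A\subseteq\{0,\dots,M\}$ index the lists on which such a vector is nonzero, so that $d(A)>0$. Put $D=[M]$ if $0\in A$, and otherwise let $D$ be the smallest downstream set containing $A$. By (11)–(13), $d(A)\le c(D)$.

Each combination from an input in $D$ annihilates the vector independently with probability $1/q$. A union bound over the vectors with this $A$ gives failure probability at most
$$q^{(1-\delta)nd(A)-nc(D)+o(n)}\le q^{-\delta nd(A)+o(n)}\to0 .$$
There are finitely many sets $A$ and blocks. Hence some fixed choice of coefficients has vanishing error probability as $n\to\infty$. Letting $B\to\infty$ and $\delta\to0$ completes the proof. ∎

### B. Any Number of Destinations

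Say that a subchannel has *type* $(\gamma,\epsilon)$, where $0<\gamma\le1$ and $0\le\epsilon<1$, if it acts as follows. With probability $1-\gamma$ the packet is lost for everyone. Otherwise each destination loses it independently with probability $\epsilon$. Independent erasures correspond to $\gamma=1$, and completely correlated erasures to $\epsilon=0$.

For a subchannel of type $(\gamma_m,\epsilon_m)$, put
$$a_{mj}=\gamma_m(1-\epsilon_m^j),\qquad C_m=K\Big/\sum_{j=1}^K\frac1{a_{mj}} .$$
Thus $a_{mj}=p_m(A)$ whenever $|A|=j$. For a single symmetric subchannel, (1) is the capacity region [5, Proposition 4]; see also [6]. Subchannel $m$ alone therefore has sum capacity $C_m$, attained at equal rates.

**Theorem 2.** *Suppose that each subchannel $m$ has a type $(\gamma_m,\epsilon_m)$, and that $l\preceq m$ implies $\epsilon_l\le\epsilon_m$. Then the sum capacity is $\sum_m C_m$. In particular, this holds under local feedback.*

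The proof starts from the degraded-channel inequality behind (1) [5], [6]. We apply it to one transmission at a time, taking the most correlated subchannels first.

*Proof.* Separate coding achieves $\sum_mC_m$. For the converse, number the transmissions $i=1,\dots,N=Mn$ by increasing $\epsilon_m$, breaking ties by time and then by $m$. By hypothesis, $X_i$ is a function of the messages and $S_1,\dots,S_{i-1}$. Write $a_{ij},C_i,\epsilon_i$ for the parameters of the subchannel used by transmission $i$. We again condition on all the patterns.

Let $Y_A^i$ be the outputs of the first $i$ transmissions at the destinations in $A$. For a uniformly random permutation $\pi$, put $A_j=\pi([j])$ and $A_0=\emptyset$. Define
$$F_{ij}=\mathbb E_\pi\, I(W_{\pi(j)};Y^i_{A_j}\mid W_{A_{j-1}}),\qquad h_{ij}=\mathbb E_\pi\, H(X_i\mid W_{A_j},Y^{i-1}_{A_j}).$$
Since the messages are independent, $F_{ij}$ is the average of $I(W_k;W_T,Y^i_{T\cup\{k\}})$ over $k$ and over sets $T\not\ni k$ of size $j-1$. This quantity is nondecreasing in $T$, so
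$$F_{i1}\le F_{i2}\le\dots\le F_{iK}. \tag{14}$$

The chain rule and averaging over $S_i$ give
$$F_{ij}-F_{i-1,j}=a_{ij}\Big[\mathbb E_\pi H(X_i\mid W_{A_{j-1}},Y^{i-1}_{A_j})-h_{ij}\Big]\le a_{ij}(h_{i,j-1}-h_{ij}).$$
Put $w_{ij}=C_i/(Ka_{ij})$, so that $\sum_jw_{ij}=1$. Since $h_{i0}\le1$ and $h_{iK}\ge0$, summing over $j$ gives
$$\sum_jw_{ij}(F_{ij}-F_{i-1,j})\le C_i/K. \tag{15}$$

For $i\ge2$, write $\epsilon=\epsilon_{i-1}\le\epsilon'=\epsilon_i$. As a function of $j$, the ratio $w_{i-1,j}/w_{ij}$ is proportional to
$$\frac{1+\epsilon'+\dots+(\epsilon')^{j-1}}{1+\epsilon+\dots+\epsilon^{j-1}}.$$
This is nondecreasing in $j$, because $(\epsilon')^j\epsilon^l\ge\epsilon^j(\epsilon')^l$ for $l<j$. So the differences $w_{i-1,j}-w_{ij}$ sum to zero and change sign at most once, from negative to positive. With (14), this gives
$$\sum_jw_{ij}F_{i-1,j}\le\sum_jw_{i-1,j}F_{i-1,j}. \tag{16}$$

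Put $\Phi_i=\sum_jw_{ij}F_{ij}$ and $\Phi_0=0$. By (15) and (16), $\Phi_i\le\Phi_{i-1}+C_i/K$. Using (14) once more,
$$\frac1K\sum_kI(W_k;Y_k^N)=F_{N1}\le\Phi_N\le\frac nK\sum_mC_m .$$
Fano's inequality completes the proof. ∎

## IV. Capacity of Broadcast Packet Erasure Relay Networks

In a network, feedback can travel only along directed paths. When packets are large, it travels along them at negligible cost.

**Theorem 3.** *Consider a network as in Section II-B.*

*(a) If $K=2$, its capacity region is the region of Theorem 1 for the associated channel, intersected with $\{R_1+R_2\le1\}$.*

*(b) If the network is symmetric and has no links between relays, then for every $K$ its sum capacity is $\min(1,\sum_mC_m)$.*

*Proof.* Given all erasures and any randomness used by the nodes, every received packet is a function of the $n$ packets sent by $s$. Hence $\sum_kR_k\le1$.

Next fix the nodes' randomness and the erasures on links between relays at values that do not increase the error probability. These variables are independent of the messages and of the patterns $S_m$. The feedback at the source is constant. By induction on time, each packet sent by $r_m$ is then a function of the messages and of the past patterns $S_l$ with $l\preceq m$. A repeater's output is a function of what it receives, so the destinations can simulate it in the associated channel. Every network code thus gives a code for that channel, and Theorems 1 and 2 give the converses.

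For achievability, the source broadcasts each block's messages one block in advance, and the repeaters forward what they receive. In (b), the relays then code separately, at rates scaled down if necessary to have sum at most one.

In (a), the relays use the scheme of Theorem 1, which works over every field. A relay needs the patterns of other relays only for the previous block. Between blocks we therefore insert $M-1$ rounds in which each relay broadcasts, with an erasure code, all the patterns of that block that it knows. These amount to at most $2Mn$ bits. With probability tending to one, $r_m$ then knows $S_l$ for every $l\preceq m$. The rounds take $O(n/\log_2q)$ slots, with a constant depending only on the network. Their relative cost vanishes as $q\to\infty$. ∎

## V. Tightness of the Cooperative Outer Bounds

### A. Two Destinations

The example in [1, Theorem 3] has one subchannel with independent erasures of probability $\epsilon\in(0,1)$, and one completely correlated subchannel with success probability $0<\gamma\le\epsilon(1-\epsilon)/2$. Realize it with a direct relay $r_1$ and a relay $r_2$ that has a repeater.

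Without a link from $r_1$ to $r_2$, Theorem 2 and the reduction in the proof of Theorem 3 show that the sum capacity is
$$\frac{2(1-\epsilon^2)}{2+\epsilon}+\gamma .$$
This is the *inner* bound of [1]. With such a link, however lossy, the scheme of [1] can be run. It attains the outer bound, which is larger by $\epsilon\gamma/(2+\epsilon)$. The whole gain in that example therefore depends on the feedback of $r_1$ reaching $r_2$.

For asymmetric subchannels, coding across relays can help even with local feedback. Take two direct relays with erasure probabilities $(3/5,5/6)$ and $(5/6,3/5)$. Then $p_{0m}=1/2$, $p_{11}=p_{22}=2/5$ and $p_{21}=p_{12}=1/6$. The best sum rates are as follows.

| Separate coding | Local feedback | Global feedback |
|---|---|---|
| $9/11$ | $5/6$ | $17/20$ |

For separate coding, the best point of the first subchannel's region [4] is $(4/11,1/22)$, and the second subchannel is its mirror image.

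For local feedback, add the two inequalities in (5). Use $\min(x_{11},u_{11})\le(x_{11}+2u_{11})/3$ and $\min(x_{21},u_{21})\le x_{21}$. The first subchannel then contributes at most
$$\tfrac53u_{11}+u_{21}+\tfrac13x_{11}+x_{21}=\tfrac56-\tfrac16\xi_1\le\tfrac56 .$$
The second also contributes at most $5/6$, so $R_1+R_2\le5/6$. Equality holds at equal rates with $\xi=(0,4/5)$ and $\eta=(4/5,0)$. The gain over separate coding comes from a pool of rate $1/30$.

For global feedback, (1) implies $R_1+R_2/3\le17/30$ and its mirror image. Hence $R_1+R_2\le17/20$. Theorem 1 attains this with $\xi=(0,17/20)$ and $\eta=(17/20,0)$.

### B. The Worst-Case Gap

We recall the network bound of [1, Theorem 2]. Choose a set $A$ of nodes not containing $s$, and a set $\mathcal W_A$ of nodes outside $A$ that have links into $A$.

- Repeatedly delete any node of $A$ whose remaining incoming links, if any, all come from $\mathcal W_A$. Mark those links.
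- The sinks are the deleted destinations and the remaining connected components of $A$ that contain a destination. A sink's rate is the total rate of its destinations.
- Each node outside $A$ yields two subchannels. The first reaches all sinks whenever one of the node's marked links succeeds. The second reaches a component whenever one of the node's unmarked links into that component succeeds.

The sink rates must satisfy (1) for this channel. Let $R^{\rm outer}_{\rm sum}$ be the largest sum rate allowed by all choices of $(A,\mathcal W_A)$ together, and let $C_{\rm sum}$ be the sum capacity.

**Theorem 4.** *Over symmetric networks as in Section II-B with $K$ destinations and no links between relays,*
$$\sup\frac{R^{\rm outer}_{\rm sum}}{C_{\rm sum}}=(1+o(1))\frac{\ln K}{\ln\ln K}\qquad(K\to\infty).$$
*Networks with two relays and one repeater attain this asymptotic value.*

*Proof.* Let $H_j=1+\frac12+\dots+\frac1j$.

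*Upper bound.* Taking $A$ to be all nodes other than $s$, with $\mathcal W_A=\emptyset$, gives $R^{\rm outer}_{\rm sum}\le1$. By Theorem 3(b), we may therefore assume $C_{\rm sum}=\sum_mC_m$.

Now let $A$ consist of the destinations and repeaters, and let $\mathcal W_A$ be the set of relays that have repeaters. This choice gives (1) for the associated channel. That region is convex and symmetric, so its largest sum rate is attained at a point $(\rho,\dots,\rho)$. Thus $R^{\rm outer}_{\rm sum}\le K\rho$.

The sequence $a_{mj}$ is nondecreasing in $j$, and $a_{mj}/j$ is nonincreasing. Hence $a_{mj}/a_{ml}\le1+j/l$, and
$$\frac{a_{mj}}{C_m}=\frac1K\sum_l\frac{a_{mj}}{a_{ml}}\le1+\frac{jH_K}K .$$
Applying (1) with the identity permutation,
$$\sum_mC_m\ \ge\ \sum_{m,j}\frac{C_mR_{mj}}{a_{mj}}\ \ge\ \sum_{j=1}^K\frac{\rho}{1+jH_K/K}\ \ge\ \frac{K\rho}{H_K}\ln\frac{1+H_K}{1+H_K/K}.$$
The last expression is $(1+o(1))K\rho\ln\ln K/\ln K$, which proves the upper bound.

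*Lower bound.* For large $K$, put
$$p=K^{-2},\qquad L=\lceil K/\ln K\rceil,\qquad \rho=\frac{(1-1/K)\,p}{H_K-H_L},\qquad\gamma=L\rho .$$
Since $H_K-H_L\ge1/K$, we have $\gamma\le K\rho\le1$. Let $r_1$ be a direct relay with erasure probability $1-p$. Let $r_2$ have a repeater $z$ with success probability $\gamma$. Then
$$(1-1/K)\,jp\ \le\ a_{1j}=1-(1-p)^j\ \le\ jp .$$

The point $(\rho,\dots,\rho)$ satisfies (1) for the associated channel. Indeed, for any permutation, assign the first $L$ destinations to subchannel 2 and the others to subchannel 1. This is feasible because
$$L\rho/\gamma=1,\qquad\sum_{j=L+1}^K\rho/a_{1j}\le1. \tag{17}$$

We check that no choice of $(A,\mathcal W_A)$ excludes this point. Let $T$ be the set of destinations in $A$, which we may assume is nonempty.

- *Case $z\notin A$.* Either some link from $z$ is marked, or $z$ has an unmarked link into every sink. So $z$ yields a lossless subchannel to all sinks, which suffices because $K\rho\le1$.
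- *Case $r_1\in A$.* Either $r_1$ is deleted and $(s,r_1)$ is marked, or $r_1$ and all of $T$ lie in a single sink. So $s$ yields a lossless subchannel to all sinks.
- *Case $z\in A$ and $r_1\notin A$.* One of the links $(s,r_2)$ and $(r_2,z)$ enters $A$. If $z$ is deleted, this link is marked. Otherwise it enters the unique sink, which contains $z$ and $T$. Either way, there is a subchannel that reaches all sinks together with probability at least $\gamma$. The relay $r_1$ yields either its own subchannel restricted to $T$, or one that reaches all sinks together with probability $a_{1,|T|}$. Since $a_{1,|T|}\ge a_{1j}$ for $j\le|T|$, the allocation (17), restricted to $T$, remains feasible.

Therefore $R^{\rm outer}_{\rm sum}\ge K\rho$. Theorem 3(b) gives $C_{\rm sum}\le\gamma+Kp/H_K$, so
$$\frac{C_{\rm sum}}{R^{\rm outer}_{\rm sum}}\le\frac LK+\frac{H_K-H_L}{(1-1/K)H_K}=(1+o(1))\frac{\ln\ln K}{\ln K}.\qquad∎$$

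## VI. Conclusion

For a layer of relays fed by a lossless first hop, we found the two-destination capacity region with arbitrary links between the relays. In an optimal code, xor packets move only in the direction in which feedback can move, and relays that share no feedback cooperate through a common pool of packets. For symmetric networks of this class without links between relays, separate coding attains the sum capacity for every $K$. On those networks the cooperative bound of [1] is loose by a worst-case factor of $(1+o(1))\ln K/\ln\ln K$. We have not determined the capacity for a lossy first hop, or for asymmetric networks with three or more destinations.
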